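# A Square-Root Law for Inverse Filtering in Non-Linear and Uncertain Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—An inverse filter lets a defender estimate what an adversary's tracker believes about it. In simulations, its error is sometimes larger and sometimes much smaller than the tracker's own. We determine how the two errors compare for optimal filters. The state process is arbitrary, the adversary's sensor is Lipschitz, and its action map is cone-bounded. Let $r$ be the ratio of the defender's signal-to-noise ratio to the adversary's. Against a one-step predictor, the time-averaged mean-squared error of the inverse filter is at most $2/(1+\sqrt{1+4r})$ times that of the forward filter. This constant is the best possible for every $r$. Against a two-step filter, the best constant is again asymptotic to $r^{-1/2}$, but it equals one for $r<1/8$. We also construct an inverse filter that attains the one-step bound without knowing the adversary's observation function, and we bound its error globally against suboptimal forward filters.

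## I. Introduction

In inverse cognition [1], an adversary tracks a defender with a forward filter and acts on its estimate. The defender knows its own state, sees the actions in noise, and tries to recover the estimate. Exact inverse filters are available for linear Gaussian and hidden Markov models [1], [2]. For non-linear systems, Singh, Chattopadhyay and Mishra developed the inverse extended Kalman filter (I-EKF) [3] and the inverses of the second-order (SOEKF), Gaussian-sum (GS-EKF) and dithered (DEKF) variants [4].

The experiments in [4] repeatedly compare the inverse error with the forward error, and the outcome varies. The I-EKF and I-SOEKF do worse than their forward filters in FM demodulation, whereas the I-DEKF does far better in locating a stationary target. This raises a question: *how much better must the defender know the adversary's estimate than the adversary knows the defender?*

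The available guarantees do not answer it. The stability theorems in [3], [4] and the dissertation [5] assume bounds on the filters' covariance matrices and linearization errors. The inverse particle filter [6] converges to the optimal inverse filter, but this says nothing about the size of the optimal error. The closest result we know is due to Krishnamurthy and Rangaswamy [1, Sec. III-A]. They derive the inverse covariance recursion for a constant scalar Gaussian state and observe that this covariance is smaller than the forward one. We show that their example is, in the long run, the worst case among all the non-linear systems considered here when the adversary uses a one-step predictor.

Our main tool is Duncan's relation between information and causal estimation [7]; see [8], [9] for its discrete-time use in forward filtering. Bounding a cumulative loss by a total information through the Cauchy–Schwarz inequality is the method of Russo and Van Roy [10]. Our filter uses Gaussian tilts of the kind found in Eldan's stochastic localization [11]. Learning the state from noisy conditional means is studied for Gaussian models in [12], [13]. Expressions of the same form as our constant occur as *lower* bounds on noise in biochemical networks [14], [15].

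The paper makes three contributions.

**1) Exact error ratio.** For the one-step prediction formulation, we find the largest possible ratio of inverse to forward error. The bound does not depend on the dynamics, dimension or horizon. It requires no stability, observability or small-noise condition.

**2) Two-step formulation.** We prove that the same square-root law holds at large $r$, with the same leading constant. At small $r$, the two formulations behave differently.

**3) Unknown sensor and forward filter.** We give a recursion that achieves the one-step bound using only a Lipschitz constant for the adversary's sensor. For linear Gaussian defender dynamics and actions proportional to the estimate, it costs about as much as a Kalman filter, however non-linear that sensor is.

Section II sets up the model. Section III states the bounds, and Section IV develops the filter. Section V gives the extremal examples, and Section VI concludes. The upper bounds are proved in the appendices.

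We write $\|\cdot\|$ for the Euclidean norm and $\mathbf I$ for the identity matrix. Mutual information $I(\cdot\,;\cdot\mid\cdot)$ and differential entropy $\mathsf H(\cdot\mid\cdot)$ are in nats. We set $\operatorname{mmse}(u\mid\mathcal H)=\mathbb E\|u-\mathbb E[u\mid\mathcal H]\|^2$. The histories of $x_k,y_k,a_k$ up to time $k$ are $X^k,Y^k,A^k$. For a horizon $N$, we abbreviate $X=X^N$ and $Y=Y^N$.

## II. Desiderata for Comparing the Filters

The defender's states $x_k\in\mathbb R^n$ have finite second moments. In [4] they follow $x_{k+1}=f(x_k)+w_k$, but we allow $X$ to have any law. The adversary and the defender observe, respectively,

$$y_k=h(x_k)+v_k\in\mathbb R^p,\qquad a_k=g(\hat x_k)+\epsilon_k\in\mathbb R^n, \tag{1}$$

where $\hat x_k$ is the adversary's estimate. The noises are Gaussian, mutually independent and independent of $X$. We whiten them, so that their covariances are $\mathbf I$. We assume that there are positive constants $L,\mu,\Lambda$ such that, for all $x,x'$:

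- **(A1)** $\|h(x)-h(x')\|\le L\|x-x'\|$.
- **(A2)** $(x-x')^T(g(x)-g(x'))\ge\mu\|x-x'\|^2$ and $\|g(x)-g(x')\|\le\Lambda\|x-x'\|$.

The ratio of signal-to-noise ratios is

$$r=\mu^2/L^2.$$

For example, take linear maps $H$ and $G$ with noise covariances $R$ and $\Sigma_\epsilon$, and suppose that $W=G^T\Sigma_\epsilon^{-1}G$ is invertible. Replacing $a_k$ by the sufficient statistic $W^{-1/2}G^T\Sigma_\epsilon^{-1}a_k$ gives $r=\lambda_{\min}(W)/\lambda_{\max}(H^TR^{-1}H)$.

Except in Section IV, the forward filter is optimal. As in [4], it has two formulations:

$$\text{one-step: }\ \hat x_k=\mathbb E[x_k\mid Y^{k-1}],\qquad \text{two-step: }\ \hat x_k=\mathbb E[x_k\mid Y^k].$$

In both cases the defender uses its states and the actions up to time $k$. The optimal inverse filter is therefore $\hat{\hat x}_k=\mathbb E[\hat x_k\mid X^k,A^k]$. This equals $\mathbb E[\hat x_k\mid X,A^k]$, because $(Y^k,A^k)$ and $X$ are independent given $X^k$. The cumulative forward and inverse errors are

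$$\mathcal E=\sum_{k=1}^N\mathbb E\|x_k-\hat x_k\|^2,\qquad \overline{\mathcal E}=\sum_{k=1}^N\mathbb E\|\hat x_k-\hat{\hat x}_k\|^2 .$$

Let $\rho_1(r)$ and $\rho_2(r)$ be the suprema of $\overline{\mathcal E}/\mathcal E$ in the one-step and two-step formulations. Each supremum is over all dimensions, horizons and systems with the given $r$ and $\mathcal E>0$. Both are at most one, since the defender can use $x_k$ as its estimate.

It is useful to interpolate the actions by a dither. The defender draws independent standard Brownian bridges $B_k^\circ$ on $[0,1]$ and forms

$$a_k(t)=t\,a_k+B_k^\circ(t)=t\,g(\hat x_k)+B_k(t). \tag{2}$$

The processes $B_k(t)=t\epsilon_k+B^\circ_k(t)$ are independent standard Brownian motions, independent of $(X,Y)$. Let $\mathcal A_{k,t}$ be the $\sigma$-field generated by the paths $a_j(\cdot)$ for $j<k$ and by $a_k(s)$ for $s\le t$.

## III. Error Bounds for Highly Non-Linear Systems

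Define

$$\psi=\psi(r)=\frac{2}{1+\sqrt{1+4r}},\qquad\text{so that}\qquad r\psi^2=1-\psi . \tag{3}$$

### A. One-step prediction formulation

**Theorem 1 (Exact worst-case error ratio).** *Assume (A1) and (A2). In either formulation,*

$$\mu^2\,\overline{\mathcal E}^{\,2}\le 2I(X;Y)\,(\mathcal E-\overline{\mathcal E}). \tag{4}$$

*In the one-step formulation,*

$$\overline{\mathcal E}\le\frac{2}{1+\sqrt{1+4r}}\;\mathcal E . \tag{5}$$

*Moreover, $\rho_1(r)=\psi(r)$ for every $r>0$.*

*Proof.* See Appendix A for (4) and (5), and Section V-A for sharpness. ∎

**Remark 1.** With equally good sensors, the constant is $(\sqrt5-1)/2\approx0.618$. For $K>1$, the defender's error is at most $1/K$ of the adversary's in every system if and only if $r\ge K(K-1)$.

**Remark 2.** The proof of (4) uses neither (A1) nor the Gaussian form of the adversary's noise. Hence (4) holds whenever $y_k$ is obtained from $x_k$ through a memoryless channel. The underlying reason is that a poorly tracked estimate makes the actions reveal information about $X$ at a definite rate. In total, they cannot reveal more than the adversary has collected.

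### B. Two-step formulation

The step from (4) to (5) is the inequality $2I(X;Y)\le L^2\mathcal E$. It fails for the two-step filter, because one measurement can carry much information and leave almost no error. The square-root law holds nevertheless.

**Theorem 2 (Square-root law for the two-step filter).** *For every $r>0$,*

$$\psi(r)\le\rho_2(r)\le r^{-1/2}+3r^{-2/3}. \tag{6}$$

*In particular, $\sqrt r\,\rho_2(r)\to1$ as $r\to\infty$. For $r<1/8$, $\rho_2(r)=1$.*

*Proof.* See Appendix B for the upper bound and Section V for the two lower bounds. ∎

**Remark 3.** The two formulations have similar convergence behavior in stability analyses [4, Sec. IV]. For inverse accuracy they differ. Against a one-step predictor, every $r>0$ guarantees the defender a fixed fractional advantage. Against a two-step filter, no such guarantee exists for $r<1/8$.

## IV. Unknown Sensor and Forward Filter

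The optimal inverse filter requires both $h$ and the forward recursion. We now construct an *inverse tempered filter* (I-TF) that requires only the law of $X$, the map $g$, and the numbers $\mu$ and $L$.

### A. Recursion

Set $\kappa=\mu\psi$. The I-TF maintains a probability measure on trajectories $\xi=(\xi_1,\dots,\xi_N)$, starting from the law $\Pi_0$ of $X$. At step $k$, for $0\le t\le1$, it computes

$$\Pi_{k,t}(d\xi)\propto\exp\!\Big(\theta_{k,t}^T\xi_k-\tfrac12t\kappa^2\|\xi_k\|^2\Big)\Pi_{k-1}(d\xi),\qquad m_{k,t}=\int\xi_k\,\Pi_{k,t}(d\xi), \tag{7}$$

$$d\theta_{k,t}=\kappa\big(da_k(t)-g(m_{k,t})\,dt\big)+\kappa^2m_{k,t}\,dt,\qquad\theta_{k,0}=0. \tag{8}$$

It then sets $\Pi_k=\Pi_{k,1}$ and outputs

$$\check x_k=\psi\,x_k+(1-\psi)\int_0^1m_{k,t}\,dt. \tag{9}$$

Thus the defender tracks its own state from the actions alone, with a reduced gain, and averages the result with its true state. For a Markov state, only the marginal law of $\xi_k$ needs to be stored. It is advanced by the usual prediction step.

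### B. Error bound

The adversary's estimate $\hat x_k$ may now be any square-integrable function of $Y^{k-1}$. This includes the one-step EKF, SOEKF, GS-EKF and DEKF whenever their errors are finite. Let $x_k^*=\mathbb E[x_k\mid Y^{k-1}]$, and put

$$\mathcal E^*=\sum_k\mathbb E\|x_k-x_k^*\|^2,\qquad\Delta=\mathcal E-\mathcal E^*=\sum_k\mathbb E\|\hat x_k-x_k^*\|^2 .$$

**Theorem 3 (Global error bound for the I-TF).** *Assume (A1), (A2), and $\mathbb Ee^{c\|x_k\|}<\infty$ for all $c$ and $k$. Then (7)–(8) almost surely have a unique solution through step $N$, and*

$$\Big(\sum_{k=1}^N\mathbb E\|\hat x_k-\check x_k\|^2\Big)^{1/2}\le\sqrt{\psi\,\mathcal E^*}+\Big(1+\frac\Lambda\mu\Big)\sqrt\Delta . \tag{10}$$

*Proof.* See Appendix C. ∎

**Remark 4.** For an optimal adversary, $\Delta=0$ and (10) gives the constant in (5). By Theorem 1, knowing $h$ therefore does not improve the defender's worst-case ratio.

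### C. Linear defender dynamics

Suppose that $x_{k+1}=Fx_k+w_k$ is a Gaussian state model with $\operatorname{Cov}(w_k)=Q$, and that $g(x)=\mu x$. The sensor $h$ is still an arbitrary $L$-Lipschitz map.

Under $\Pi_{k-1}$, the law of $\xi_k$ is Gaussian, say $\mathcal N(m_{k,0},P_k)$. With $D_k(t)=\mathbf I+t\kappa^2P_k$, equation (7) gives $D_k(t)m_{k,t}=m_{k,0}+P_k\theta_{k,t}$. Hence

$$dm_{k,t}=\kappa P_kD_k(t)^{-1}\big(da_k(t)-\mu m_{k,t}\,dt\big).$$

This equation is linear, so averaging over the bridges replaces $da_k(t)$ by $a_k\,dt$. The averaged recursion is

$$m_{k,t}=\frac{a_k}{\mu}+D_k(t)^{-1/\psi}\Big(m_{k,0}-\frac{a_k}{\mu}\Big),$$

$$m_{k+1,0}=Fm_{k,1},\qquad P_{k+1}=FP_kD_k(1)^{-1}F^T+Q .$$

The bridges are independent of $(X,Y,A^N)$. By Jensen's inequality, (10) remains valid for this deterministic filter with output (9). Each step needs one eigendecomposition and costs $\mathcal O(n^3)$.

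## V. Extremal Examples

Both examples are scalar, with $h(x)=x$ and $g(x)=\sqrt r\,x$.

### A. Stationary target

Let $x_k\equiv x\sim\mathcal N(0,1)$. This is the model of [1, Sec. III-A] with a proper prior. The one-step estimate is $\hat x_k=k^{-1}\sum_{j<k}y_j$, and its error variance is $1/k$.

Given $x$, the unknown part of $\hat x_k$ is $k^{-1}\sum_{j<k}v_j$. Let $q_k$ be the variance of $\sum_{j<k}v_j$ given $(x,A^k)$. The inverse error at time $k$ is $q_k/k^2$, and the Kalman recursion reads

$$q_1=0,\qquad\frac1{q_k}=\frac1{q_{k-1}+1}+\frac r{k^2}\quad(k\ge2).$$

Put $c=r\psi$ and $k_0=\lceil c\rceil$. By (3), $\psi(1+c)=1$. We claim that $q_k\ge\psi(k-k_0)$, which is trivial for $k\le k_0$.

For $j=k-k_0\ge1$, the induction hypothesis gives $q_{k-1}+1\ge\psi(j+c)$. Since $j(j+c)\le k^2$,

$$\frac1{q_k}\le\frac1{\psi(j+c)}+\frac r{j(j+c)}=\frac1{\psi j}.$$

This proves the claim. It follows that $\overline{\mathcal E}\ge\psi(\mathcal E-2k_0)$, where $\mathcal E=\sum_{k\le N}1/k\to\infty$. Hence $\rho_1(r)\ge\psi(r)$.

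The two-step errors at time $k$ equal the one-step errors at time $k+1$. Thus $\rho_2(r)\ge\psi(r)$ as well.

**Remark 5.** The constant is also sharp in steady state. Take the stable linear system $x_k=(w_{k-1},\dots,w_{k-n})^T$ with independent standard Gaussian $w_j$, and the same $h$ and $g$. Each $w_j$ goes through the experiment above for $n$ steps. At every time $k\ge n$, the two errors therefore equal the cumulative errors above with $N=n$.

### B. Binary state

Consider the two-step formulation with $N=1$ and $x=\pm b$ equiprobable, so that $\hat x=b\tanh(by)$. Let $\gamma$ be the standard Gaussian density. The density of $y$ is $e^{-b^2/2}\cosh(by)\gamma(y)$, and so

$$\mathcal E=b^2\,\mathbb E\operatorname{sech}^2(by)\le b^2e^{-b^2/2}\le1 .$$

By symmetry we may condition on $x=b$. Let $\delta=b-\hat x\in[0,2b]$ and $\bar\delta=\mathbb E\delta$. Then $\mathbb E\delta^2=\mathcal E$. The unconditional orthogonality relation $\mathcal E=\mathbb E[(x-\hat x)x]$ gives $\bar\delta=\mathcal E/b$.

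Observing $a$ is equivalent to observing $\eta=\sqrt r(\delta-\bar\delta)-\epsilon$. Its conditional density relative to $\gamma$ is

$$\ell(\eta,\delta)=\exp\big(\sqrt r\,\eta(\delta-\bar\delta)-\tfrac r2(\delta-\bar\delta)^2\big).$$

Write $\mathbb E_\delta$ for the average over $\delta$ with $\eta$ fixed. Jensen's inequality gives $\mathbb E_\delta\ell\ge e^{-r/2}$. With $\delta'$ an independent copy of $\delta$,

$$\mathcal E-\overline{\mathcal E}=\int\frac{(\mathbb E_\delta[\delta\ell])^2}{\mathbb E_\delta\ell}\,\gamma(\eta)\,d\eta\le e^{r/2}\,\mathbb E\big[\delta\delta'e^{r(\delta-\bar\delta)(\delta'-\bar\delta)}\big]\le e^{r/2+4rb^2}\frac{\mathcal E^2}{b^2}.$$

Therefore $1-\overline{\mathcal E}/\mathcal E\le e^{r/2-(1/2-4r)b^2}$. Letting $b\to\infty$ proves that $\rho_2(r)=1$ for $r<1/8$.

## VI. Summary

We compared the optimal inverse and forward errors without restricting the defender's dynamics. Against a one-step predictor, the worst-case ratio is exactly $2/(1+\sqrt{1+4r})$, and the I-TF attains it without knowing the adversary's observation function. Against a two-step filter, the worst-case ratio is one for $r<1/8$ and asymptotic to $r^{-1/2}$ for large $r$. We have not determined its exact value for $r\ge1/8$.

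The bounds concern time-averaged errors. They rely on the cone condition (A2), which excludes non-injective actions such as the squared estimates simulated in [4].

## Appendix A: Proof of Theorem 1

### A. Preliminaries

All $\sigma$-fields below are generated by random vectors and continuous paths.

**Lemma 1 (Duncan [7], conditional form).** *Let $u$ be a square-integrable random vector, $\zeta$ a random vector, and $\mathcal H$ a $\sigma$-field. Let $B$ be a standard Brownian motion independent of $(u,\zeta,\mathcal H)$. Let $\mathcal H_t$ be generated by $\mathcal H$ and by $su+B(s)$ for $s\le t$. Then*

$$2I(\zeta;\mathcal H_T\mid\mathcal H)=\int_0^T\mathbb E\big\|\mathbb E[u\mid\zeta,\mathcal H_t]-\mathbb E[u\mid\mathcal H_t]\big\|^2dt\le T\operatorname{mmse}(u\mid\mathcal H).$$

*In particular, $2I(\zeta;u+B(1)\mid\mathcal H)\le\operatorname{mmse}(u\mid\mathcal H)$.*

*Proof.* Duncan's theorem, applied conditionally on $\mathcal H$, states that

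$$2I(u;\mathcal H_T\mid\mathcal H)=\int_0^T\operatorname{mmse}(u\mid\mathcal H_t)\,dt.$$

Subtract the same identity conditioned also on $\zeta$. Since $I(\zeta;\mathcal H_T\mid u,\mathcal H)=0$, the chain rule shows that the left sides differ by $2I(\zeta;\mathcal H_T\mid\mathcal H)$. By orthogonality, the integrands differ by the stated expression, which is at most $\operatorname{mmse}(u\mid\mathcal H)$. ∎

**Lemma 2.** *Fix $k$ and let $u=g(\hat x_k)$. Let $\mathcal A\subseteq\mathcal G$ be $\sigma$-fields with $\mathbb E[x_k\mid\hat x_k,\mathcal G]=\hat x_k$. Define*

$$e=\hat x_k-\mathbb E[\hat x_k\mid X,\mathcal A],$$

$$\alpha=\mathbb E[u\mid X,\mathcal G]-\mathbb E[u\mid\mathcal G],\qquad\beta=\mathbb E[u\mid X,\mathcal G]-\mathbb E[u\mid X,\mathcal A].$$

*Then*

$$\mu\,\mathbb E\|e\|^2\le\mathbb E[(x_k-\hat x_k)^T\alpha]+\mathbb E[e^T\beta]. \tag{11}$$

*Proof.* The vector $e$ is orthogonal to every square-integrable function of $(X,\mathcal A)$. Together with (A2), this gives

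$$\begin{aligned}\mu\,\mathbb E\|e\|^2&\le\mathbb E\big[e^T\big(u-g(\mathbb E[\hat x_k\mid X,\mathcal A])\big)\big]\\&=\mathbb E\big[e^T(u-\mathbb E[u\mid X,\mathcal A])\big]\\&=\mathbb E\big[e^T(u-\mathbb E[u\mid X,\mathcal G])\big]+\mathbb E[e^T\beta].\end{aligned}$$

In the first term of the last line we may replace $e$ by $\hat x_k-x_k$, because their difference is a function of $(X,\mathcal G)$. Now write

$$u-\mathbb E[u\mid X,\mathcal G]=(u-\mathbb E[u\mid\mathcal G])-\alpha.$$

The bracket is a function of $(\hat x_k,\mathcal G)$, so it is orthogonal to $\hat x_k-x_k$. This leaves (11). ∎

### B. Proof of the theorem

Put

$$V=\sum_k\int_0^1\operatorname{mmse}(\hat x_k\mid X,\mathcal A_{k,t})\,dt. \tag{12}$$

The field $\mathcal A_{k,t}$ is contained in that generated by $A^k$ and the independent bridges, so $V\ge\overline{\mathcal E}$. Using $x_k$ as an estimate gives $V\le\mathcal E$.

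Apply Lemma 2 with $\mathcal G=\mathcal A=\mathcal A_{k,t}$, so that $\beta=0$. Its hypothesis holds because $\mathcal A_{k,t}$ is determined by the observations on which $\hat x_k$ conditions and by noises independent of $(X,Y)$.

Both $\alpha$ and $x_k-\hat x_k+e$ are functions of $(X,\mathcal A_{k,t})$, and hence are orthogonal to $e$. Therefore

$$\mu\,\mathbb E\|e\|^2\le\mathbb E[(x_k-\hat x_k+e)^T\alpha],\qquad\mathbb E\|x_k-\hat x_k+e\|^2=\mathbb E\|x_k-\hat x_k\|^2-\mathbb E\|e\|^2 .$$

Lemma 1, the chain rule and data processing give

$$\sum_k\int_0^1\mathbb E\|\alpha\|^2dt=2I(X;\mathcal A_{N,1})\le2I(X;Y).$$

Summing over $k$, integrating over $t$ and applying Cauchy–Schwarz yields $\mu^2V^2\le2I(X;Y)(\mathcal E-V)$. Since $\overline{\mathcal E}\le V$, this proves (4).

In the one-step formulation, Lemma 1 and (A1) give

$$2I(X;Y)=2\sum_kI(X;y_k\mid Y^{k-1})\le\sum_k\mathbb E\|h(x_k)-h(\hat x_k)\|^2\le L^2\mathcal E . \tag{13}$$

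Thus $\rho=\overline{\mathcal E}/\mathcal E$ satisfies $r\rho^2\le1-\rho$. By (3), $\rho\le\psi$. ∎

## Appendix B: Proof of Theorem 2

### A. Preliminaries

Define

$$\hat h_k=\mathbb E[h(x_k)\mid Y^k],\qquad S_k=\mathbb E\|h(x_k)-\hat h_k\|^2,\qquad S=\sum_kS_k.$$

Comparing $\hat h_k$ with $h(\hat x_k)$ shows that $S\le L^2\mathcal E$.

We introduce fictitious signals that disclose most of the adversary's information about $X$, yet tell little to someone who already knows $X$. Fix $M\ge0$. At step $k$, reveal the following in order.

1. The vector $y_k'=h(x_k')+v_k'$. Here $x_k'$ is a fresh draw from the conditional law of $x_k$ given $Y^k$, and $v_k'\sim\mathcal N(0,\mathbf I)$.
2. The path $t\hat h_k+B_k'(t)$ for $0\le t\le M$, where $B_k'$ is a standard Brownian motion.
3. The path $a_k(t)$ for $0\le t\le1$.

All new sources of randomness are independent of each other and of the original system.

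Let $\mathcal P_k$ be generated by everything revealed through step $k$, with $\mathcal P_0$ trivial. Let $\mathcal Z_{k,t}$ and $\mathcal G_{k,t}$ be generated by everything revealed up to time $t$ of the second and third stages of step $k$, respectively. Then $\mathcal P_k$ is independent of $(X,Y)$ given $Y^k$. Set

$$J(t)=2\sum_kI(X;\mathcal P_k\mid\mathcal Z_{k,t}),\qquad Z(t)=\sum_k\operatorname{mmse}(\hat h_k\mid\mathcal Z_{k,t}).$$

The entropies and informations below are finite, because the signals have finite second moments and contain Gaussian noise.

**Lemma 3.** *We have $J(0)\le2S$, and $J(t)\le S+Z(t)$ for $0\le t\le M$.*

*Proof.* Let $I_k=I(X;y_k\mid Y^{k-1})$. Since $I(X;\mathcal P_N)\le I(X;Y)=\sum_kI_k$, the chain rule gives

$$J(t)\le2\sum_k\big[I_k-I(X;\mathcal Z_{k,t}\mid\mathcal P_{k-1})\big]. \tag{14}$$

Given $Y^{k-1}$, the vector $y_k'$ is independent of $\mathcal P_{k-1}$ and has the same law as $y_k$. Hence

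$$\mathsf H(y_k'\mid\mathcal P_{k-1})\ge\mathsf H(y_k'\mid Y^{k-1})=I_k+\mathsf H(v_k). \tag{15}$$

Given $Y^k$, the states $x_k$ and $x_k'$ are independent and identically distributed. Thus

$$\mathbb E\|h(x_k')-h(x_k)\|^2=2S_k. \tag{16}$$

By Lemma 1 and (16),

$$\mathsf H(y_k'\mid X,\mathcal P_{k-1})-\mathsf H(v_k)=I(x_k';y_k'\mid X,\mathcal P_{k-1})\le S_k .$$

With (15), this gives $I(X;y_k'\mid\mathcal P_{k-1})\ge I_k-S_k$. Now (14) yields $J(0)\le2S$.

For the second claim, let $y_k''=h(x_k)+v_k''$ with fresh standard Gaussian noise. Inequality (15) holds for $y_k''$ for the same reason. Therefore

$$I_k\le I(X;y_k''\mid\mathcal P_{k-1})\le I(X;\mathcal Z_{k,t}\mid\mathcal P_{k-1})+I(X;y_k''\mid\mathcal Z_{k,t}).$$

The vector $h(x_k)-\hat h_k$ is orthogonal to functions of $(Y^k,\mathcal Z_{k,t})$. So, by Lemma 1,

$$2I(X;y_k''\mid\mathcal Z_{k,t})\le\operatorname{mmse}(h(x_k)\mid\mathcal Z_{k,t})=S_k+\operatorname{mmse}(\hat h_k\mid\mathcal Z_{k,t}).$$

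Substituting in (14) completes the proof. ∎

**Lemma 4.** *We have $J(M)\le S\big(1+\frac2{M+2}\big)$.*

*Proof.* Write $\bar h_{k,t}=\mathbb E[\hat h_k\mid\mathcal Z_{k,t}]$. By the chain rule and Lemma 1, $J$ is absolutely continuous, and almost everywhere

$$-J'(t)=\sum_k\mathbb E\big\|\mathbb E[\hat h_k\mid X,\mathcal Z_{k,t}]-\bar h_{k,t}\big\|^2 .$$

Orthogonality, followed by conditioning on $(X,\mathcal Z_{k,t})$, gives

$$\begin{aligned}Z(t)&=\sum_k\mathbb E\big[(h(x_k)-\bar h_{k,t})^T(\hat h_k-\bar h_{k,t})\big]\\&=\sum_k\mathbb E\big[(h(x_k)-\bar h_{k,t})^T(\mathbb E[\hat h_k\mid X,\mathcal Z_{k,t}]-\bar h_{k,t})\big].\end{aligned}$$

By Cauchy–Schwarz, $Z^2\le(S+Z)(-J')$.

If $J(M)\le S$, there is nothing to prove. Otherwise, since $J$ is non-increasing, Lemma 3 shows that $\phi=J-S$ satisfies $0<\phi\le\min\{S,Z\}$ on $[0,M]$. Thus

$$-\phi'\ge\frac{Z^2}{S+Z}\ge\frac{\phi^2}{S+\phi}\ge\frac{\phi^2}{2S}.$$

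Integrating gives $1/\phi(M)\ge1/S+M/(2S)$, as required. ∎

### B. Proof of the theorem

Apply Lemma 2 with $\mathcal A=\mathcal A_{k,t}$ and $\mathcal G=\mathcal G_{k,t}$. Its hypothesis holds because $\mathcal G_{k,t}\subseteq\mathcal P_k$. By Lemma 1,

$$\sum_k\int_0^1\mathbb E\|\alpha\|^2dt=J(M).$$

Next, $\mathbb E\|\beta\|^2=\operatorname{mmse}(u\mid X,\mathcal A_{k,t})-\operatorname{mmse}(u\mid X,\mathcal G_{k,t})$. Since $u$ is a function of $Y$, Lemma 1 with $\zeta=Y$ gives

$$\begin{aligned}\sum_k\int_0^1\mathbb E\|\beta\|^2dt&=2I(Y;\mathcal A_{N,1}\mid X)-2\sum_kI(Y;\mathcal P_k\mid X,\mathcal Z_{k,M})\\&\le2\sum_kI(Y;\mathcal Z_{k,M}\mid X,\mathcal P_{k-1})\\&\le(2+M)S.\end{aligned}$$

The first inequality uses $\mathcal A_{N,1}\subseteq\mathcal P_N$ and the chain rule. The second applies Lemma 1 to the first two stages, with $h(x_k)$ as an estimate of each signal. These stages contribute at most $2S_k$, by (16), and $MS_k$.

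Let $\tau=M+2$, and recall that $V$ in (12) does not depend on $M$. From (11), Lemma 4 and Cauchy–Schwarz,

$$\mu V\le\sqrt{\mathcal ES(1+2/\tau)}+\sqrt{\tau VS}.$$

Since $S\le L^2\mathcal E$, the ratio $\rho=V/\mathcal E\le1$ satisfies

$$\sqrt r\,\rho\le\sqrt{1+2/\tau}+\sqrt{\tau\rho}\qquad\text{for all }\tau\ge2 .$$

Taking $\tau=2$ gives $\rho\le\sqrt{8/r}$. If $\rho>0$, taking $\tau=2\rho^{-1/3}$ then gives

$$\sqrt r\,\rho\le1+\big(\tfrac12+\sqrt2\big)\rho^{1/3}\le1+3r^{-1/6}.$$

As $\overline{\mathcal E}\le V$, the upper bound in (6) follows. ∎

## Appendix C: Proof of Theorem 3

### A. Preliminaries

Let $\Gamma(t,\theta)$ be the logarithm of the normalizing integral in (7). For each realization, $d\Pi_{k-1}/d\Pi_0$ is bounded, being a product of factors with concave quadratic exponents. The moment assumption therefore makes $\Gamma$ smooth on $[0,1]\times\mathbb R^n$. Since $m=\nabla_\theta\Gamma$, equation (8) has additive noise and a locally Lipschitz drift. It has a unique solution up to a possible explosion, adapted to $\mathcal A_{k,t}$.

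Join the steps into one time interval $[0,N]$ and suppress the indices. Let $\sigma_j$ be the first time $s$ at which $\int_0^s\|m\|^2$ reaches $j$, or $N$ if there is none. Because $g$ is Lipschitz, $\theta$ cannot explode while this integral stays bounded. The solution thus exists on $[0,\sigma_j]$.

**Lemma 5.** *For every $j$,*

$$\mathbb E\int_0^{\sigma_j}\Big[\kappa(x-m)^T\big(g(\hat x)-g(m)\big)-\frac{\kappa^2}2\|x-m\|^2\Big]ds\le I(X;Y).$$

*Proof.* Differentiating $\Gamma$ gives

$$\partial_t\Gamma=-\tfrac{\kappa^2}2\big(\|m\|^2+\operatorname{Tr}\nabla_\theta^2\Gamma\big).$$

By Itô's formula, $d\Gamma=m^Td\theta-\frac{\kappa^2}2\|m\|^2ds$. Using (8), we obtain

$$\begin{aligned}d\log\frac{d\Pi_s}{d\Pi_0}(X)&=(x-m)^Td\theta-\tfrac{\kappa^2}2\big(\|x\|^2-\|m\|^2\big)ds\\&=\kappa(x-m)^T\big[(g(\hat x)-g(m))\,ds+dB\big]-\tfrac{\kappa^2}2\|x-m\|^2ds .\end{aligned}$$

The process $B$ remains a Brownian motion when $(X,Y)$ is added to the filtration. The stochastic integral stopped at $\sigma_j$ is square-integrable and has mean zero. Hence the expectation in the lemma equals $\mathbb E\log(d\Pi_{\sigma_j}/d\Pi_0)(X)$.

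The probability measure $\Pi_{\sigma_j}$ is determined by $\mathcal A_{N,1}$. The relative entropy of the conditional law of $X$ given $\mathcal A_{N,1}$ with respect to $\Pi_{\sigma_j}$ is non-negative. This bounds the last expectation by $I(X;\mathcal A_{N,1})\le I(X;Y)$. ∎

### B. Proof of the theorem

Let $z=x^*-m$ and $U_j=\mathbb E\int_0^{\sigma_j}\|z\|^2ds$, which is finite. The vector $x_k-x_k^*$ is orthogonal to every square-integrable function of $(Y^{k-1},\mathcal A_{k,1})$. During step $k$, these variables determine $\hat x$, $x^*$, $m$ and the event $\{s<\sigma_j\}$. Consequently,

$$\mathbb E\int_0^{\sigma_j}\|x-m\|^2ds\le\mathcal E^*+U_j.$$

The same orthogonality, followed by (A2) after adding and subtracting $g(x^*)$, gives

$$\mathbb E\int_0^{\sigma_j}(x-m)^T\big(g(\hat x)-g(m)\big)ds=\mathbb E\int_0^{\sigma_j}z^T\big(g(\hat x)-g(m)\big)ds\ge\mu U_j-\Lambda\sqrt{U_j\Delta}.$$

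Inequality (13), applied to $x_k^*$, gives $2I(X;Y)\le\mu^2\mathcal E^*/r$. Insert these three bounds in Lemma 5. Using $\kappa=\mu\psi$ and $1/(r\psi)=\psi/(1-\psi)$, we find

$$(2-\psi)U_j\le(2-\psi)\frac{\psi\,\mathcal E^*}{1-\psi}+\frac{2\Lambda}\mu\sqrt{U_j\Delta}.$$

It follows that

$$\sqrt{U_j}\le\sqrt{\frac{\psi\,\mathcal E^*}{1-\psi}}+\frac{2\Lambda}{\mu(2-\psi)}\sqrt\Delta . \tag{17}$$

This bound is uniform in $j$, so the probability that $\int\|m\|^2$ reaches $j$ is $\mathcal O(1/j)$. Explosion therefore has probability zero. By monotone convergence, (17) also holds for $U=\mathbb E\int_0^N\|z\|^2ds$.

Finally, (9) gives

$$x_k^*-\check x_k=\psi(x_k^*-x_k)+(1-\psi)\int_0^1z_{k,t}\,dt,$$

and the two terms are orthogonal. By Jensen's inequality, (17), and $2(1-\psi)\le2-\psi$,

$$\Big(\sum_k\mathbb E\|x_k^*-\check x_k\|^2\Big)^{1/2}\le\sqrt{\psi^2\mathcal E^*+(1-\psi)^2U}\le\sqrt{\psi\,\mathcal E^*}+\frac\Lambda\mu\sqrt\Delta .$$

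Replacing $x_k^*$ by $\hat x_k$ adds at most $\sqrt\Delta$, which proves (10). ∎

## References

[1] V. Krishnamurthy and M. Rangaswamy, "How to calibrate your adversary's capabilities? Inverse filtering for counter-autonomous systems," *IEEE Trans. Signal Process.*, vol. 67, 2019; arXiv:1905.07230.

[2] R. Mattila, C. R. Rojas, V. Krishnamurthy and B. Wahlberg, "Inverse filtering for hidden Markov models with applications to counter-adversarial autonomous systems," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[3] H. Singh, A. Chattopadhyay and K. V. Mishra, "Inverse extended Kalman filter—Part I: Fundamentals," *IEEE Trans. Signal Process.*, vol. 71, 2023.

[4] H. Singh, A. Chattopadhyay and K. V. Mishra, "Inverse extended Kalman filter—Part II: Highly non-linear and uncertain systems," arXiv:2208.06683.

[5] H. Singh, *Inverse Stochastic Filtering for Inverse Cognition in Counter-Adversarial Systems*, Ph.D. dissertation, IIT Delhi, 2025; arXiv:2609.05915.

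[6] H. Singh, A. Chattopadhyay and K. V. Mishra, "Inverse particle filter," arXiv:2407.16623.

[7] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[8] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[9] N. Wan, D. Li, N. Hovakimyan and P. G. Voulgaris, "An information-theoretic analysis of discrete-time control and filtering limitations by the I-MMSE relationships," arXiv:2304.09274.

[10] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, vol. 17, 2016.

[11] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[12] X. Vives, "How fast do rational agents learn?" *Rev. Econ. Stud.*, vol. 60, 1993.

[13] V. Krishnamurthy and C. R. Rojas, "Slow convergence of interacting Kalman filters in word-of-mouth social learning," arXiv:2410.08447.

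[14] I. Lestas, G. Vinnicombe and J. Paulsson, "Fundamental limits on the suppression of molecular fluctuations," *Nature*, vol. 467, 2010.

[15] M. Hinczewski and D. Thirumalai, "Cellular signaling networks function as generalized Wiener–Kolmogorov filters to suppress noise," *Phys. Rev. X*, vol. 4, 2014.
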